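# AGE Far from Equilibrium: Stalling and Divergence of Shanks Lookahead on the Scalar Bilinear Game

Claude

*Autonomous unpublished manuscript*

## Abstract

The AGE method of He, Zhao, Xi and Ho computes the lookahead of alternating extra-gradient from a clipped, order-$k$ Shanks transform of past gradients. It is claimed to converge on $\min_\theta\max_\phi\theta\phi$ for every step size $\eta<1$. We disprove this claim by analyzing the method far from equilibrium. For $k=2$, it stalls on an open set of states at every such step size. For $k=3$, the order used in its experiments, an open set of states enters a switching regime. For all but countably many $\eta<1$, this regime drifts inward below $2\sin(\pi/14)\approx0.445$ and diverges linearly above it. At the proposed step $\eta=1/2$, with a warm-up that uses the highest available order, the divergent initial points have density one in the plane. With Gaussian gradient noise, every fixed order $k\ge2$ needs at least $R^{2-o(1)}$ steps, with high probability, to halve a large distance $R$.

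## 1 Introduction

Gradient descent-ascent circles around the equilibrium of a bilinear game. Extra-gradient methods correct this by evaluating the gradient at a lookahead point. A lookahead made from the previous gradient already gives linear convergence, under simultaneous or alternating updates [4, 6, 15].

He et al. [5] propose a more elaborate lookahead. Their method, AGE, applies Wynn's epsilon algorithm to the last $2k+1$ gradients and clips the result. Their Theorem 4.1 asserts geometric convergence on the game $\theta\phi$ for all $\eta<1$. Their Theorem 4.4 extends this to bilinear games and singles out the step $1/(2\sigma_{\max})$.

Their argument treats the extrapolated gradient as an approximation of the current gradient. However, the epsilon algorithm estimates the *limit* of a sequence, and it sends an undamped oscillation to zero. We show that, far from equilibrium, its output is governed by the disturbances that its own earlier outputs caused. On the game $\theta\phi$, this gives the following results:

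- **Stalling.** For $k=2$ and every $\eta<1$, an open set of states never approaches the equilibrium.
- **An exact threshold.** For $k=3$, an open set of distant states enters a regime whose drift turns outward at $\eta=2\sin(\pi/14)$. This holds in exact arithmetic, apart from countably many irrational step sizes. We compute the drift for $\eta<0.765$.
- **A lower bound for all orders.** With Gaussian noise and any fixed $k\ge2$, halving a large distance $R$ takes at least $R^{2-o(1)}$ steps with high probability. Reusing the last gradient, with the same clipping, takes $O(R)$ expected steps for all but countably many $\eta$.

We do not settle convergence from typical states close to the equilibrium.

**Outline:** Sec 2 recalls the algorithm, and Sec 3 reduces its lookahead to a closed recursion. Sec 4 states the results, and Sec 5 evaluates them. Proofs are in Secs A.1–A.3, and related work is in Sec A.4.

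## 2 Background

### 2.1 Alternating extra-gradient

On the game $\theta\phi$, the lookahead of the first player has no effect, and the stored gradients of the second player are $\theta_1,\theta_2,\dots$. Algorithm 1 of [5] becomes

$$\theta_{t+1}=\theta_t-\eta(\phi_t+\eta v_t),\qquad \phi_{t+1}=\phi_t+\eta\theta_{t+1},\qquad v_t=\operatorname{clip}(V_t).\tag{1}$$

Here $V_t$ is the extrapolated gradient, and clip is the projection onto $[-\gamma,\gamma]$. We assume $0<\eta<1$ throughout and set

$$h=\eta^2,\qquad \eta=2\sin\frac\omega2,\qquad \zeta=e^{i\omega},\qquad z_t=\theta_t+i\zeta^{1/2}\phi_t,\qquad R_t=|z_t|,$$

with $0<\omega<\pi/3$. Since $R_t^2=\theta_t^2+\phi_t^2-\eta\theta_t\phi_t$, the radius $R_t$ is within a factor $\sqrt2$ of the distance to equilibrium. The identity $i\eta\zeta^{1/2}=\zeta-1$ gives

$$z_{t+1}=\zeta(z_t-hv_t),\qquad \theta_t\cos\frac\omega2=\operatorname{Re}(\zeta^{-1/2}z_t).\tag{2}$$

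In particular, $|R_{t+1}-R_t|\le\gamma h$, so divergence can be at most linear.

We call $\eta$ *non-resonant* if $\omega/\pi$ is irrational. Every rational $\eta\in(0,1)$ is non-resonant, because $2\cos\omega=2-\eta^2$ is then not an algebraic integer.

### 2.2 Nonlinear extrapolation

For a sequence of $2n-1$ terms, let $H_n$ be its $n\times n$ Hankel determinant, with $H_0=1$. Write $(\Delta^2x)_j=x_{j+1}-2x_j+x_{j-1}$. The Shanks transform [10] is

$$e_k(x_0,\dots,x_{2k})=\frac{H_{k+1}(x)}{H_k(\Delta^2x)}.$$

It equals the entry $\epsilon_{2k}$ of Wynn's table whenever that table is defined [13]. If a nonzero number is divided by zero, we allow the clipped value to be either of $\pm\gamma$.

For $t\ge2k+1$, AGE uses $V_t=e_k(\theta_{t-2k},\dots,\theta_t)$. Its *state* consists of these stored values and $\phi_t$. The parameters in [5] are $k=3$ and $\gamma=1/2$.

The pseudocode in [5] is ambiguous about the steps before the table is full. We define the *standard warm-up* by $v_0=0$, followed by the highest available order $\lfloor(t-1)/2\rfloor$, applied to the most recent gradients. Only Proposition 4.3(b) and Corollary 4.4 depend on this choice.

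## 3 Proposed Approach

### 3.1 Removing the oscillation from the transform

Let $P=\Delta^2+h$. This operator annihilates the oscillation produced by (1) when there is no lookahead. The next lemma shows that a large oscillation uses up two orders of the transform and otherwise disappears from its output.

**Lemma 3.1.** *Let $k\ge2$ and $x=(x_0,\dots,x_{2k})$. Put $f=Px$, $y=P^2x$ and $\rho^2=x_0^2-(2-h)x_0x_1+x_1^2$. If $\rho\ge1$, then*

$$H_{k+1}(x)=-\rho^2\big(H_{k-1}(y)+\varepsilon_1\big),\qquad H_k(\Delta^2x)=-\rho^2\big(h^2H_{k-2}(\Delta^2y)+\varepsilon_2\big),$$

*where $|\varepsilon_1|+|\varepsilon_2|\le C_{k,\eta}(1+\|f\|)^{k+1}/\rho$.*

### 3.2 The closed recursion

The algorithm is homogeneous in $(\theta,\phi,\gamma)$, so we take $\gamma=1$ here and in the proofs. Equation (1) gives $(P\theta)_j=-h(v_j-v_{j-1})$. Define

$$a=3-h,\qquad w_j=v_j-av_{j-1}+av_{j-2}-v_{j-3}.$$

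Then $(P^2\theta)_j=-hw_{j+1}$. On the stored window, $\rho=\eta R_t+O(1)$. Lemma 3.1 therefore yields

$$hV_t=-w_{t-1}+O(1/R_t)\qquad(k=2),\tag{3}$$

$$hV_t=\frac{w_{t-2}^2-w_{t-3}w_{t-1}+O(1/R_t)}{w_{t-3}-2w_{t-2}+w_{t-1}+O(1/R_t)}\qquad(k=3).\tag{4}$$

The leading terms depend only on earlier lookaheads.

We call a run *locked at time* $t\ge2k+1$ if its preceding $2k$ lookaheads are

$$\pm\gamma(1,-1,1,-1)\quad\text{for }k=2,\qquad \pm\gamma(1,-1,1,1,-1,1)\quad\text{for }k=3.$$

For the second pattern, the leading denominator in (4) vanishes. The position of the iterate then decides the sign of the next lookahead.

## 4 Theoretical analysis

In this section, "large" means large relative to $\gamma$, with a threshold that may depend on $\eta$.

### 4.1 Uni-dimensional game

**Theorem 4.1.** *Let $k=2$ and $0<\eta<1$. If a run is locked at time $t_0$ and $R_{t_0}$ is large, then $|R_t-R_{t_0}|\le2\gamma\eta^2$ for all $t\ge t_0$.*

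For order three, the outcome depends on the step size.

**Theorem 4.2.** *Let $k=3$, let $\eta\in(0,1)$ be non-resonant, and put*

$$\eta_c=2\sin\frac\pi{14},\qquad D=-\frac{2\gamma\eta^2}{3\pi}\cos\frac{7\omega}2 .$$

*Consider a run locked at time $t_0$.*

1. *If $\eta>\eta_c$ and $R_{t_0}$ is large, then $\liminf_t R_t/t>0$. If also $\eta<2\sin(\pi/8)$, then $R_t/t\to D$.*
2. *If $\eta<\eta_c$, the radius first halves after $(1+o(1))R_{t_0}/(2|D|)$ steps, as $R_{t_0}\to\infty$.*

The next result shows that locking is not exceptional.

**Proposition 4.3.** *Let $k\in\{2,3\}$ and $0<\eta<1$.*

*(a) For every $R$, there is a nonempty open set of states from which the run locks at a radius above $R$.*

*(b) Use the standard warm-up. There are a bounded set and three strips of finite width such that every initial point outside them locks by time $17$, in each of these cases:*

- *$k=2$;*
- *$k=3$ and $\eta\le1/2$;*
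- *$k=3$, $\eta\le1/\sqrt2$ and $\theta_1\theta_3<0$.*

Thus, for $k=3$ and $\eta=1/2$, the proportion of divergent initial points in a disc centered at the equilibrium tends to one as the disc grows.

### 4.2 Bilinear problem and stochastic optimization

The counterexample embeds in every bilinear game, at the step size proposed in [5].

**Corollary 4.4.** *Consider a bilinear game that has an equilibrium and a coupling matrix $A\ne0$. Use $k=3$, $\eta=1/(2\sigma_{\max}(A))$ and the standard warm-up. From some initial points, the distance to the set of equilibria grows linearly.*

We now return to the scalar game and add independent $\mathcal N(0,\sigma^2)$ errors $\xi_t,\xi'_t$ to the gradients:

$$\theta_{t+1}=\theta_t-\eta(\phi_t+\eta v_t+\xi_t),\qquad x_{t+1}=\theta_{t+1}+\xi'_t,\qquad \phi_{t+1}=\phi_t+\eta x_{t+1}.\tag{5}$$

The lookahead is $v_t=\operatorname{clip}\,e_k(x_{t-2k},\dots,x_t)$ for $t\ge2k+1$. Before that time, it may be any function of the past with values in $[-\gamma,\gamma]$.

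**Theorem 4.5.** *Fix $k\ge2$, $\eta\in(0,1)$, $\gamma,\sigma>0$ and $0<\beta<2$. As $R_0\to\infty$,*

$$\frac1{R_0}\max_{t\le R_0^\beta}|z_t-\zeta^tz_0|\longrightarrow0\quad\text{in probability},$$

*uniformly over the initial direction and the warm-up. In particular, the probability of halving the radius within $R_0^\beta$ steps tends to zero.*

Over this horizon, AGE follows the orbit $\zeta^tz_0$ of the method with no lookahead. The delay is caused by the extrapolation, since clipping alone permits linear time.

**Proposition 4.6.** *Let $\eta$ be non-resonant and $k=0$, so that the last gradient is reused. Put $D_0=\frac{2\gamma\eta^2}{\pi}\cos\frac\omega2$. Without noise, the radius halves after $(1+o(1))R_0/(2D_0)$ steps as $R_0\to\infty$. Under (5), the expected halving time is $O(R_0)$.*

## 5 Worked example

Table 1 evaluates the formulas above at $\gamma=1/2$. Its entries are not simulation results. Even below the threshold, a distant locked run of order three is at least three times slower than reuse of the last gradient.

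**Table 1:** Mean change of the radius per step, far from equilibrium and without noise.

| $\eta$ | $0.1$ | $0.4$ | $0.5$ | $0.7$ |
|---|---|---|---|---|
| $k=0$ | $-0.0032$ | $-0.0499$ | $-0.0771$ | $-0.1461$ |
| $k=2$, locked | $0$ | $0$ | $0$ | $0$ |
| $k=3$, locked | $-0.0010$ | $-0.0027$ | $+0.0052$ | $+0.0417$ |

## 6 Conclusion

On the scalar bilinear game, a convergence theorem for AGE from all states can cover no step size in $(0,1)$ when $k=2$. When $k=3$, it can cover no interval $(0,\bar\eta)$ with $\bar\eta>2\sin(\pi/14)$. Under Gaussian noise, raising the order to any fixed value leaves a nearly quadratic lower bound on the halving time. Noise-free behavior on open sets for $k\ge4$ remains open.

## References

[1] P. Ashwin and A. Goetz. "Cone exchange transformations and boundedness of orbits". In: *Ergodic Theory Dynam. Systems* 30 (2010).

[2] J. Bailey, G. Gidel, and G. Piliouras. "Finite regret and cycles with fixed step-size via alternating gradient descent-ascent". In: *COLT*. 2020.

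[3] M. Boshernitzan and A. Goetz. "A dichotomy for a two-parameter piecewise rotation". In: *Ergodic Theory Dynam. Systems* 23 (2003).

[4] G. Gidel et al. "A variational inequality perspective on generative adversarial networks". In: *ICLR*. 2019.

[5] H. He, S. Zhao, Y. Xi, and J. C. Ho. "AGE: Enhancing the convergence on GANs using alternating extra-gradient with gradient extrapolation".

[6] J. Lee, H. Cho, and C. Yun. "Fundamental benefit of alternating updates in minimax optimization". In: *ICML*. 2024.

[7] G. Lerman and T. Zhang. "When windowed Anderson acceleration converges faster". arXiv:2610.30073 (2026).

[8] S. Meyn and R. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

[9] T. Quartz, J. Liu, and H. De Sterck. "On the global convergence of Anderson acceleration". arXiv:2612.02735 (2026).

[10] D. Shanks. "Non-linear transformations of divergent and slowly convergent sequences". In: *J. Math. and Phys.* 34 (1955).

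[11] A. Sidi. "A convergence study for reduced rank extrapolation on nonlinear systems". arXiv:1807.03199 (2018).

[12] D. Smith, W. Ford, and A. Sidi. "Extrapolation methods for vector sequences". In: *SIAM Review* 29 (1987).

[13] P. Wynn. "On a device for computing the $e_m(S_n)$ transformation". In: *Math. Tables Aids Comput.* 10 (1956).

[14] P. Wynn. "On the convergence and stability of the epsilon algorithm". In: *SIAM J. Numer. Anal.* 3 (1966).

[15] G. Zhang and Y. Yu. "Convergence of gradient methods on bilinear zero-sum games". In: *ICLR*. 2020.

## A Appendix

### A.1 Proof of Lemma 3.1

Put $c=2-h$ and $p(X)=X^2-cX+1$. Define a linear functional by $\ell(X^j)=x_j$. The determinant $H_{k+1}(x)$ is that of the form $(F,G)\mapsto\ell(FG)$ in the monomial basis. It is unchanged in the monic basis

$$1,\ X,\ p,\ Xp,\ \dots,\ X^{k-2}p.$$

In this basis, the upper left $2\times2$ block has entries $O(\rho+\|f\|)$ and determinant $x_0x_2-x_1^2=-\rho^2+x_0f_1$. All other entries are linear in $f$, and the lower right block is the Hankel matrix of $y$.

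The terms of the determinant that use two entries of the first block sum to the product of the two block determinants. Every other term uses at most one such entry. Hence

$$H_{k+1}(x)=-\rho^2H_{k-1}(y)+O(\rho\|f\|^k+\|f\|^{k+1}).$$

Apply the same computation to $g=\Delta^2x=f-hx$. We have $Pg=\Delta^2f$ and $P^2g=\Delta^2y$. The quadratic form defining $\rho^2$ is invariant under $(x_0,x_1)\mapsto(x_1,cx_1-x_0)$. Its value at $(g_1,g_2)$ is therefore $h^2\rho^2+O(\rho\|f\|+\|f\|^2)$, and

$$H_k(g)=-h^2\rho^2H_{k-2}(\Delta^2y)+O(\rho\|f\|^{k-1}+\|f\|^k).\qquad\square$$

### A.2 Uni-dimensional and bilinear games

**Proof of Theorem 4.1.** At a locked time, $w_{t-1}=(2+2a)v_{t-1}$. If $R_t$ is large, (3) gives $v_t=-v_{t-1}$, so the run stays locked.

Put $\mu=h\zeta/(1+\zeta)$. By (2), each such step multiplies $z_t+\mu v_{t-1}$ by $\zeta$. Since $|\mu|<h$, the radius stays within $2h$ of $R_{t_0}$, and induction completes the proof. $\square$

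For $k=3$ we use Table 2, obtained by substitution in (4). Negating a window negates its value.

**Table 2:** The recursion (4) as $R_t\to\infty$.

| Row | $v_{t-6},\dots,v_{t-1}$ | $w_{t-3},w_{t-2},w_{t-1}$ | Limit of $hV_t$ |
|---|---|---|---|
| L | $+-++-+$ | $-2a,\ 0,\ 2a$ | pole |
| A1 | $-++-++$ | $0,\ 2a,\ -2a$ | $-2a/3$ |
| A2 | $++-++-$ | $2a,\ -2a,\ 0$ | $2a/3$ |
| B1 | $+--+-+$ | $0,\ -2a,\ 2a+2$ | $2a^2/(3a+1)$ |
| B2 | $--+-++$ | $-2a,\ 2a+2,\ -2a$ | $-1$ |
| B3 | $-+-++-$ | $2a+2,\ -2a,\ 0$ | $2a^2/(3a+1)$ |
| C1 | $-+++-+$ | $2,\ -2,\ 2a$ | $-2(a-1)/(a+3)$ |
| C2 | $+++-+-$ | $-2,\ 2a,\ -2a-2$ | $-2(a^2-a-1)/(3a+2)$ |

**Lemma A.1.** *Let $k=3$. Suppose that the window at time $t$ is $s\mathrm L$, with $s=\pm1$, and that $R_t$ is large. Then $v_t=s'=\operatorname{sign}\theta_{t-3}$, with either sign allowed if $\theta_{t-3}=0$. The lookaheads from time $t$ onward begin with*

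- *block A, namely $s'(1,-1,1)$, if $s'=s$;*
- *block B, namely $s'(1,1,-1,1)$, if $s'=-s$.*

*After this block, the window is $s'\mathrm L$.*

*Proof.* Write $x_j=\theta_{t-6+j}$. Then $(f_1,\dots,f_5)=2hs(1,-1,0,1,-1)$. For $g=\Delta^2x$, we obtain $Pg=6hs(1,0,-1)$, $P^2g=0$ and $g_3=-h\theta_{t-3}$. The basis $1,X,p$ from Sec A.1 gives the exact value

$$H_3(g)=\det\begin{pmatrix}g_1&g_2&6hs\\ g_2&g_3&0\\ 6hs&0&0\end{pmatrix}=36h^3\theta_{t-3}.$$

Lemma 3.1 gives $H_4(x)=(4a^2h^2+o(1))\rho^2>0$. Since $\theta_{t-3}=O(R_t)$, the quotient has modulus greater than one and the stated sign.

By symmetry, take $s'=1$. The successive windows are $\mathrm L\to\mathrm{A1}\to\mathrm{A2}\to\mathrm L$ if $s=1$, and $-\mathrm L\to\mathrm{B1}\to\mathrm{B2}\to\mathrm{B3}\to\mathrm L$ if $s=-1$. Because $a>2$, the five finite limits involved have modulus at least $1>h$. All these lookaheads are therefore clipped to $\pm1$. $\square$

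We also use Weyl's theorem: averages of a Riemann integrable function along an irrational rotation converge to its mean, uniformly in the starting point.

**Proof of Theorem 4.2.**

*Step 1: a piecewise rotation.* At a locked time with sign $s$, put $Z=sz_t$. Let $d=\zeta^3-\zeta^2+\zeta$. By (2) and Lemma A.1,

$$\mathrm A:\ Z\mapsto\zeta^3Z-hd,\qquad \mathrm B:\ Z\mapsto-\zeta^4Z-h(\zeta^4+d).$$

Non-resonance gives $\zeta^4\ne-1$, so B has the fixed point $Z_*=-h(\zeta^4+d)/(1+\zeta^4)$. Set

$$U=i\zeta^{-7/2}(Z-Z_*),\qquad K=-\frac h{\cos2\omega}.$$

The identity $(\zeta^3-1)(\zeta^4+d)+d(1+\zeta^4)=2\zeta^7$ turns the two maps into

$$\mathrm A:\ U\mapsto\zeta^3(U+iK\zeta^{-3/2}),\qquad \mathrm B:\ U\mapsto-\zeta^4U.\tag{6}$$

Moreover, $|U|=R_t+O(1)$, and (2) gives $s\theta_{t-3}\cos(\omega/2)=\operatorname{Im}U+O(1)$.

*Step 2: the motion at infinity.* Define a *limit orbit* to be a sequence of angles modulo $2\pi$ generated by the following moves.

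| Move | Allowed when | New angle | Duration | Gain |
|---|---|---|---|---|
| A | $\sin\psi\ge0$ | $\psi+3\omega$ | $3$ | $K\sin(\psi+3\omega/2)$ |
| B | $\sin\psi\le0$ | $\psi+4\omega-\pi$ | $4$ | $0$ |

Fix $n$, and take runs of $n$ blocks whose initial radii tend to infinity. Along a subsequence, their block types agree and their initial angles $\arg U$ converge. By (6), the angles converge to a limit orbit, and the change in $|U|$ converges to its total gain. Consequently, bounds on the gain of all limit orbits of length $n$ transfer to sufficiently distant runs, with arbitrarily small error.

*Step 3: the case $\omega<\pi/4$.* Let $J=[4\omega,\pi+3\omega]$. On $(0,4\omega)$, move A increases the angle. On $(\pi+3\omega,2\pi)$, move B decreases it. Neither can jump over $J$, and both leave the angle $0$. Thus every limit orbit enters $J$ within a bounded number of moves.

On $J$, move A sends $[4\omega,\pi]$ onto $[7\omega,\pi+3\omega]$. Move B sends $[\pi,\pi+3\omega]$ onto $[4\omega,7\omega]$. After the endpoints of $J$ are identified, this is rotation by $3\omega$ on a circle of length $\pi-\omega$. The rotation is irrational, so each discontinuity is visited at most once.

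The integral of the duration over $J$ is $3(\pi-4\omega)+4(3\omega)=3\pi$. The integral of the gain is

$$K\int_{4\omega}^{\pi}\sin\Big(\psi+\frac{3\omega}2\Big)d\psi=K\Big(\cos\frac{11\omega}2+\cos\frac{3\omega}2\Big)=-2h\cos\frac{7\omega}2 .$$

By Weyl's theorem, gain divided by duration tends to $D$, uniformly over long limit orbits. Apply Step 2 to consecutive groups of $n$ blocks, with $n$ large. For every $\varepsilon>0$, this gives constants $R^{(\varepsilon)},C_\varepsilon$ such that

$$|R_t-R_{t_1}-D(t-t_1)|\le\varepsilon(t-t_1)+C_\varepsilon\tag{7}$$

from any locked time $t_1$, for as long as the radius stays above $R^{(\varepsilon)}$.

If $\omega<\pi/7$, then $D<0$, and (7) proves part 2. If $\pi/7<\omega<\pi/4$, then $D>0$. With $\varepsilon=D/2$, (7) shows that a sufficiently distant run never falls to $R^{(\varepsilon)}$ and tends to infinity. Applying (7) at later times with arbitrary $\varepsilon$ gives $R_t/t\to D$.

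*Step 4: the case $\pi/4<\omega<\pi/3$.* Now $K>0$, and B advances the angle by $\delta=4\omega-\pi\in(0,\pi/3)$. A string of B moves has length at most $\pi/\delta+1$. The following string of A moves starts at some $\psi\in[0,\delta]$, and there are two possibilities.

- It has one move. Then $\psi+3\omega/2\in(3\pi/8,5\pi/6)$, so its gain is at least $K/2$.
- It has a second move. This requires $\psi+3\omega\le\pi$, and then $\psi+6\omega\in(\pi,2\pi)$ rules out a third. Its gain is $2K\cos(3\omega/2)\sin(\psi+3\omega)\ge0$, with equality only at $\psi=\pi-3\omega$.

By non-resonance, no angle repeats along a limit orbit. Two successive complete strings of A moves therefore have positive total gain. These orbit segments have bounded length and form a compact set, so their gain has a positive lower bound.

Hence, for some $n$, every limit orbit of length $n$ gains at least $2$. By Step 2, a distant run gains at least $1$ in every $n$ blocks. This proves linear divergence. $\square$

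**Proof of Proposition 4.3.** (a) Prescribe a locking pattern and a large value of $z_t$. Apart from finitely many lines of such values, no denominator vanishes during the next ten steps. These steps all have $|V|>1$, by the proofs above. By continuity, all nearby states produce the same ten lookaheads, and these contain a complete locking pattern.

(b) Each of $\theta_1,\theta_2,\theta_3$ is a nonzero linear form in the initial point, up to $O(1)$. Outside three strips, all three have modulus greater than $2$. Let $s_j$ be their signs. Then $v_1=s_1$ and $v_2=s_2$. For $j=2,3$,

$$V_{j+1}=\frac{\theta_{j-1}\theta_{j+1}-\theta_j^2}{(\Delta^2\theta)_j}=\frac{R_0^2+O(R_0)}{\theta_j+v_j-v_{j-1}},$$

so $v_3=s_2$ and $v_4=s_3$ when $R_0$ is large. The identity $\theta_1+\theta_3=(2-h)\theta_2-h(v_2-v_1)$ excludes $s_1=s_3=-s_2$. By symmetry, take $s_2=1$.

For $k=2$, (3) continues the three remaining patterns as follows:

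$$-1,1,1,1\mid-1,1,-1;\qquad 1,1,1,-1\mid1,-1;\qquad 1,1,1,1\mid0,1,-1,1,-1.$$

The zero is exact, because $f=0$ on that window. Each sequence ends locked.

For $k=3$, the first six lookaheads are the same. The first two cases give rows C1 and C2. If $h\le1/2$, then $a\ge5/2$, and both limits in Table 2 are below $-1/2$. The run therefore follows $\mathrm{C1}\to\mathrm{C2}\to-\mathrm{B2}\to-\mathrm{B3}\to-\mathrm L$. This covers $\theta_1\theta_3<0$.

In the last case, assume $h\le1/4$. Equation (4) gives $V_7=1/(h(5-h))+o(1)$, so $b:=v_7\in[4/5,1]$. We claim that

$$(v_1,\dots,v_{12})=(1,1,1,1,0,1,b,-1,1,1,-1,1).$$

The corresponding values $w_4,\dots,w_{12}$ are

$$0,\quad-1,\quad a,\quad b-a-1,\quad a-ab-1,\quad a+ab,\quad1-b-2a,\quad0,\quad2a.$$

For $a\in[11/4,3]$, the leading terms of (4) satisfy these bounds:

| $t$ | $8$ | $9$ | $10$ | $11$ | $12$ | $13$ |
|---|---|---|---|---|---|---|
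| Numerator exceeds | $4$ | $8$ | $13$ | $18$ | $28$ | $29$ |
| Denominator lies in | $[-11,-9]$ | $[7,9]$ | $[2,6]$ | $[-19,-15]$ | $[15,18]$ | $[0,1/5]$ |

The claim follows by induction, and $v_{13}=\pm1$. The next window is A1 or $-\mathrm{B1}$, so the run locks by time $17$. $\square$

**Proof of Corollary 4.4.** Translate an equilibrium to the origin, and start in the plane of a top pair of singular vectors. This plane is invariant, because the vector epsilon table of collinear vectors is the scalar table. On it, the iteration is (1), with step $\eta\sigma_{\max}=1/2$ and clipping level $\gamma/\sigma_{\max}$. The plane is orthogonal to the set of equilibria. Apply Proposition 4.3(b) and Theorem 4.2. $\square$

### A.3 Stochastic optimization

Let $\mathcal F_t$ be generated by the errors with index below $t$. Constants may depend on the fixed parameters, but not on $t$, $z_0$ or the warm-up.

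**Proof of Theorem 4.5.** Put $u_t=v_t+\xi_t/\eta$ and $m=2k+1$. From (5),

$$z_{t+1}=\zeta(z_t-hu_t)+i\eta\zeta^{1/2}\xi'_t,\qquad (Px)_j=-h(u_j-u_{j-1})+\xi'_j-2\xi'_{j-1}+\xi'_{j-2}.\tag{8}$$

For $t\ge m$, let $X_t$ list the pairs $(u_j,\xi'_j)$ with $t-m\le j<t$. Each moment of $\|X_t\|$ is bounded uniformly in $t$. By (8), $X_t$ determines $y=P^2x$ on the stored window. Define

$$M_t=H_{k-2}(\Delta^2y),\qquad \bar v(X_t)=\operatorname{clip}\frac{H_{k-1}(y)}{h^2M_t},$$

with $\bar v=0$ if $M_t=0$.

*Step 1: small denominators are rare.* Write $g=\Delta^2y=(g_0,g_1,\dots)$. By (8), each $g_i$ equals $\xi'_j-\eta\xi_j$ plus an $\mathcal F_j$-measurable term. Here $j$ increases with $i$, and all earlier entries of $g$ are $\mathcal F_j$-measurable. The leading Hankel minors satisfy

$$H_l=g_{2l-2}H_{l-1}+\text{a function of }g_0,\dots,g_{2l-3}.$$

For $0<r'<1$, a Gaussian variable of fixed positive variance has a bounded absolute moment of order $-r'$, uniformly in its mean. Conditioning gives $\mathbb E|H_l|^{-r'}\le C\,\mathbb E|H_{l-1}|^{-r'}$. Hence $\mathbb E|M_t|^{-r'}\le C_{r'}$. For $k=2$, simply $M_t=1$.

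*Step 2: the lookahead is close to $\bar v$.* The clip is 1-Lipschitz and satisfies $|\operatorname{clip}(\lambda q)-\operatorname{clip}(q)|\le|\log\lambda|$ for $\lambda>0$. Lemma 3.1 therefore gives

$$|v_t-\bar v(X_t)|\le C\min\Big\{1,\frac{|\varepsilon_1|+|\varepsilon_2|}{|M_t|}\Big\}.$$

Also, $\rho=\eta R_t+O(\|X_t\|)$. On the event $R_t\ge R_0/2$, either $\rho\ge\eta R_0/4$ or $\|X_t\|\ge R_0/C$. For large $R_0$ and $0<r<1$, both cases yield

$$|v_t-\bar v(X_t)|\le CR_0^{-r}(1+\|X_t\|)^{k+1}(1+|M_t|^{-r}).$$

Hölder's inequality and Step 1, with $r<r'<1$, now give

$$\mathbb E\big[|v_t-\bar v(X_t)|\,\mathbf 1_{\{R_t\ge R_0/2\}}\big]\le C_rR_0^{-r}.\tag{9}$$

*Step 3: a bounded correction.* Let $\mathcal K$ be the Markov kernel that appends $(\bar v(X)+\xi/\eta,\xi')$ to $X$ and deletes its oldest pair. Since $|\bar v|\le1$, the law of the new pair dominates a fixed nonzero measure $\nu$. Thus $\mathcal K^m(X,\cdot)\ge\nu^{\otimes m}$ for every $X$.

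Doeblin's theorem [8, Ch. 16] states that this condition implies geometric convergence in total variation to a stationary law, uniformly in $X$. Let $v_\infty$ be the stationary mean of $\bar v$. Then

$$G=\frac{v_\infty}{1-\zeta^{-1}}+\sum_{j\ge0}\zeta^{-j}\big(\mathcal K^j\bar v-v_\infty\big)$$

is bounded and satisfies $G-\zeta^{-1}\mathcal KG=\bar v$.

*Step 4: a martingale estimate.* Put $Y_t=\zeta^{-t}(z_t-hG(X_t))$. The true transition of $X_t$ differs from $\mathcal K$ only in the mean of one Gaussian variable. Their total variation distance is at most $C|v_t-\bar v(X_t)|$. By (8) and Step 3,

$$\big|\mathbb E[Y_{t+1}-Y_t\mid\mathcal F_t]\big|\le C|v_t-\bar v(X_t)|,\qquad \mathbb E|Y_{t+1}-Y_t|^2\le C.$$

Let $\tau$ be the first time that $R_t<R_0/2$. Split the stopped process into its martingale and drift parts. Bound the first by Doob's inequality and the second by (9). The warm-up and $G$ contribute $O(1)$, so for $T\ge1$,

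$$\mathbb E\max_{t\le T\wedge\tau}|z_t-\zeta^tz_0|\le C_r\big(\sqrt T+TR_0^{-r}\big).$$

Take $T=\lfloor R_0^\beta\rfloor$ and $\max(0,\beta-1)<r<1$. The right side is $o(R_0)$. If $\tau\le T$, the maximum exceeds $R_0/2$, so this event has probability $o(1)$. Markov's inequality completes the proof. $\square$

**Proof of Proposition 4.6.** Fix $T$, condition on $\mathcal F_t$, and let $R_t\to\infty$ with $\arg z_t\to\alpha$. By (8), $\arg z_{t+j}\to\alpha+j\omega$ in probability. By (2), $v_{t+j}\to\operatorname{sign}\cos(\alpha+j\omega-\omega/2)$ for $1\le j<T$, except for at most one index at which the cosine vanishes.

The radial increments are uniformly integrable, and the noise has mean zero. Hence $\mathbb E[R_{t+T}-R_t\mid\mathcal F_t]$ is within $4h+o(1)$ of

$$-h\sum_{j=0}^{T-1}\operatorname{sign}\cos(\alpha+j\omega-\omega/2)\,\cos(\alpha+j\omega).$$

By Weyl's theorem, this expression is $-TD_0+o(T)$, uniformly in $\alpha$. Without noise, summing over groups of $T$ steps gives the stated halving time.

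With noise, fix $T$ so that the conditional drift per group is at most $-1$ at all large radii. Optional stopping of the nonnegative radius then bounds the expected halving time by $TR_0$, for large $R_0$. $\square$

### A.4 Related Work

The closest work is [5], which introduced the algorithm and stated the guarantees disproved here. The proof sketch of its Theorem A.2 relies on $\theta_t-V_t=o(\theta_t)$, which fails on the locked runs above. We know of no other analysis of this feedback loop. Conservation of $R_t$ without lookahead is known [2]. The convergence results in [4, 6, 15] use linear lookaheads and do not cover the Shanks transform.

Classical extrapolation theory treats a given sequence, or an iteration restarted from the extrapolated value [11, 12]. The squared filter $P^2/h^2$ in Lemma 3.1 parallels Wynn's error formula for sums of exponentials [14]. Recent negative results for Anderson acceleration include starting points that receive no acceleration on affine contractions [7] and cycles on nonlinear contractions [9]. The failures proved here occur on a linear problem and on open sets of states.

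Deciding escape for a piecewise rotation by averaging at infinity is an idea of Boshernitzan and Goetz [3] and of Ashwin and Goetz [1]. The correction $G$ in Sec A.3 is the usual Poisson-equation device for Markov chains [8]. Our contribution is the reduction of AGE to these two settings, together with the resulting threshold, drift and lower bound.
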